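# Matrix Valued Kernels That Encode the Relative Pose

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a positive definite equivariant kernel can describe the relative pose of two patterns. For a compact Lie group $G$ acting orthogonally on a finite dimensional space, a *pose kernel* assigns to each pair of patterns a probability distribution on $G$ whose Fourier coefficients are equivariant matrix valued kernels. We prove that every such action has a pose kernel whose mean squared alignment error is within a constant factor of the optimum, for all pairs at once. For finite groups, weighting the poses by their inverse squared error is positive definite and achieves the factor $|G|$. For cyclic rotations of the plane no smaller factor is possible. The factor is polynomial in the dimension for groups of coordinate permutations, at most $23L$ for 2D rotations with band limit $L$, and polynomial in band limit and dimension for 3D rotations. For a finite orthogonal group that is not generated by reflections, no pose normalization, even a randomized one, has a finite factor, and no kernel controls a moment higher than the second.

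**Keywords:** matrix kernels, equivariance, group integration, pose estimation, normalization

## 1. Introduction

Comparing two patterns under a transformation group yields a distance and a relative pose. Invariant methods keep only the distance. An equivariant predictor also needs the pose, because it has to carry a training label over to the pose of a new input.

Reisert and Burkhardt (2007) introduced the group integration matrix kernels (GIM-kernels) $K(x,y)=\int k(x,gy)\rho_g\,dg$ and proposed to read their values as pose estimates. They showed that a singular value decomposition aligns the feature vectors if $\rho(G)$ is the full unitary group. This leaves open how well the patterns themselves are aligned when they are not exact transforms of each other.

The difficulty is positive definiteness. Each pair of patterns has a best alignment, but the matrices representing these alignments need not form a kernel. We therefore allow a probability distribution over poses and require its average in every representation to be a kernel. Let $\Delta(G,X)$ be the smallest factor by which the mean squared error of such a family exceeds the optimal squared error, in the worst case over pairs of patterns. For orthogonal actions on $X=\mathbb R^n$ we prove the following bounds.

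| Action | Upper bound on $\Delta$ | Lower bound |
|---|---|---|
| any compact Lie group | finite | unbounded even for $n=2$ |
| finite group of order $N$ | $N$ | $N$ for cyclic rotations of the plane |
| permutations of coordinates | $600n^5$ | $n$ for cyclic shifts, $n\ge3$ |
| $SO(2)$, band limit $L$ | $23L$ | $L$ for signals on the circle |
| $SO(3)$, band limit $L$ | $C(L^3+n)\log^8(4L)$ | $L$ for signals on the sphere, $L\ge3$ |

For finite groups the solution is explicit: give the pose $g$ a probability proportional to $\|x-gy\|^{-2}$. Normalizing these weights divides one kernel by another, so positive definiteness is far from evident. We also show that, for finite groups other than reflection groups, kernels achieve something that pose normalization cannot.

On a finite data set, our conditions are essentially the constraints of the semidefinite alignment programs of Bandeira et al. (2014, 2020). Those programs compute a solution for the given data, whereas we need one solution for all patterns and a guarantee for every pair. Dym et al. (2024) showed that continuous normalization is often impossible, and replaced it by weighted frames. Bilipschitz invariant theory (Cahill et al., 2024) treats the distance without the pose. Hilbert space embeddings of orbit spaces exist by Eriksson-Bique (2018) and Zolotov (2019). The best general distortion bound for finite groups recorded by Blum-Smith et al. (2025) is $O(|G|^{5/2}\sqrt{\log|G|})$, due to Mixon and Qaddura (2022). Our kernel gives $\sqrt{|G|}$ in closed form as a by-product. We know of no earlier pose guarantee of the above kind for general groups.

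Section 2 defines pose kernels and treats finite groups. Section 3 gives construction rules and the theorem for compact groups. Section 4 compares kernels with normalization. Section 5 applies the rules to permutations and rotations, and Section 6 concludes.

## 2. Pose Kernels

### 2.1 Preliminaries and Notation

Throughout, $G$ is a compact Lie group, possibly finite, acting orthogonally on $X=\mathbb R^n$. Its Haar measure $dg$ has mass one. We write $G_x$ for the stabilizer of $x$, $X^G$ for the fixed subspace, and
$$d(x,y)=d_G(x,y)=\min_{g\in G}\|x-gy\|.$$
Representations $\rho$ are finite dimensional and unitary. A scalar or matrix valued function $K$ is a *kernel* if $\sum_{i,j}\langle a_i,K(x_i,x_j)a_j\rangle\ge0$ for all finite families $(x_i,a_i)$. Equivalently, $K(x,y)=\Psi(x)^\dagger\Psi(y)$ for linear maps $\Psi(x)$ into a Hilbert space. Sums, pointwise limits and products with scalar kernels are again kernels. For a measure $\mu$ on $G$, we denote by $g\mu h$ its image under $a\mapsto gah$.

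### 2.2 Motivation

We want $K(x,y)$ to be an average of transformations that bring $y$ close to $x$. The weights should be the same for every output representation.

**Definition 2.1 (Pose Kernel)** *A pose kernel on a $G$-invariant set $U\subset X$ is a family of probability measures $\mu_{x,y}$ on $G$, indexed by $x,y\in U$, such that*

a) $\mu_{gx,hy}=g\,\mu_{x,y}\,h^{-1}$ *for all* $g,h\in G$,

b) $K_\rho(x,y)=\int\rho_g\,d\mu_{x,y}(g)$ *is a kernel for every representation* $\rho$.

*Its error is*
$$\mathcal E(x,y)=\int\|x-gy\|^2\,d\mu_{x,y}(g).$$
*It has factor $\Delta$ if $\mathcal E\le\Delta d^2$ on $U\times U$. The least factor of a pose kernel on $X$ is $\Delta(G,X)$.*

We always have $\mathcal E\ge d^2$. By Tychonoff's theorem the pose kernels form a compact set under pointwise weak convergence, so the least factor is attained when it is finite. Condition a) gives $K_\rho(gx,hy)=\rho_gK_\rho(x,y)\rho_h^\dagger$, which is the equivariance of Reisert and Burkhardt. Their construction supplies examples.

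**Lemma 2.2** *Let $k\ge0$ be a continuous scalar kernel with $k(gx,gy)=k(x,y)$ and $\int k(x,gy)\,dg=1$. Then $d\mu_{x,y}(g)=k(x,gy)\,dg$ is a pose kernel.*

**Proof** Property a) is a change of variables. Property b) follows from
$$K_\rho(x,y)=\iint\rho_h^\dagger\,k(hx,gy)\,\rho_g\,dh\,dg.\qquad\blacksquare$$

A finite factor has the following meaning in feature space.

**Lemma 2.3** *Let $\mu$ be a pose kernel on $X$ with finite factor, and write $K_\rho(x,y)=\Psi(x)^\dagger\Psi(y)$. Then $K_\rho(x,x)$ is the projection onto the $G_x$-fixed vectors. If $f(gx)=\rho_gf(x)$ and $F(x)=\Psi(x)f(x)$, then $f(x)=\Psi(x)^\dagger F(x)$ and*
$$\|F(x)-F(y)\|^2=\int\|f(x)-f(gy)\|^2\,d\mu_{x,y}(g).\tag{1}$$

**Proof** Since $\mathcal E(x,x)=0$, the measure $\mu_{x,x}$ is supported on $G_x$. By a) it is the Haar measure of $G_x$. This proves the first claim and gives $K_\rho(x,x)f(x)=f(x)$. Both sides of (1) now equal $\|f(x)\|^2+\|f(y)\|^2-2\operatorname{Re}\langle f(x),K_\rho(x,y)f(y)\rangle$. ∎

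### 2.3 The Inverse Square Kernel

**Theorem 2.4** *For every $\varepsilon>0$ the function*
$$k_\varepsilon(x,y)=\frac{(\|x-y\|^2+\varepsilon)^{-1}}{\int_G(\|x-gy\|^2+\varepsilon)^{-1}\,dg}$$
*is a kernel.*

The proof splits off the longest invariant suffix of a tensor. This is related to the freeness of the invariants of a tensor algebra (Lane, 1976; Kharchenko, 1978), which Cushing et al. (2018) studied in a Hilbert space setting.

**Proof** Let $W$ be a finite dimensional orthogonal representation of $G$. On $W^{\otimes m}$, let $P_j$ be the average over $g$ of the operator that applies $g$ to each of the last $j$ factors. In particular $P_0=I$. These operators are orthogonal projections. They commute, because for $i\le j$ the operator $P_i$ commutes with the simultaneous action of any $g$ on the last $j$ factors. Hence
$$Q_m=\prod_{i=1}^m(I-P_i),\qquad Q_0=1,$$
is an orthogonal projection on $W^{\otimes m}$.

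Let $R_j$ be the projection of $W^{\otimes j}$ onto its invariant tensors. On the range of $P_j$ the last $j$ factors are invariant. There $P_i$, for $i>j$, just averages over the preceding $i-j$ factors. A telescoping sum therefore gives
$$I=\sum_{j=0}^mP_j\prod_{i>j}(I-P_i)=\sum_{j=0}^mQ_{m-j}\otimes R_j .$$
The functions $q_l(u,v)=\langle u^{\otimes l},Q_lv^{\otimes l}\rangle$ are kernels, and the last identity says that
$$\langle u,v\rangle^m=\sum_{j=0}^mq_{m-j}(u,v)\int\langle u,gv\rangle^j\,dg .$$
For $\|u\|,\|v\|<1$ we may sum over $m$, since all series converge absolutely. We obtain
$$\frac{(1-\langle u,v\rangle)^{-1}}{\int(1-\langle u,gv\rangle)^{-1}\,dg}=\sum_{l\ge0}q_l(u,v),\tag{2}$$
which is a kernel on the open unit ball of $W$.

Now take $W=X\oplus\mathbb R$, with trivial action on $\mathbb R$, and put
$$\alpha(x)=\|x\|^2+\varepsilon/2,\qquad s(x)=\frac{(2x,\;1-\alpha(x))}{1+\alpha(x)}.$$
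The map $s$ is equivariant, and
$$1-\langle s(x),s(y)\rangle=\frac{2(\|x-y\|^2+\varepsilon)}{(1+\alpha(x))(1+\alpha(y))}.$$
In particular $\|s(x)\|<1$. Substitute $u=s(x)$ and $v=s(y)$ in (2). The factors $1+\alpha$ are invariant and cancel, leaving $k_\varepsilon$. ∎

**Theorem 2.5 (Finite Groups)** *Let $G$ be finite. If $d(x,y)>0$, put*
$$\mu_{x,y}(\{g\})=\frac{\|x-gy\|^{-2}}{\sum_{h\in G}\|x-hy\|^{-2}}.\tag{3}$$
*Otherwise let $\mu_{x,y}$ be uniform on $\{g:gy=x\}$. Then $\mu$ is a pose kernel with factor $|G|$.*

**Proof** The family $\mu$ is the limit, as $\varepsilon\to0$, of the pose kernels given by Theorem 2.4 and Lemma 2.2. If $d(x,y)=0$, its error vanishes. Otherwise
$$\mathcal E(x,y)=\frac{|G|}{\sum_h\|x-hy\|^{-2}}\le|G|\,d(x,y)^2.\qquad\blacksquare\tag{4}$$

The theorem also holds in an infinite dimensional real Hilbert space, because finitely many orbits span a finite dimensional invariant subspace.

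### 2.4 Examples and Optimality

The weights (3) are those of Shepard's (1968) interpolation, applied to an orbit. For $G=\{\pm1\}$ and the sign representation they give $2\langle x,y\rangle/(\|x\|^2+\|y\|^2)$. For the cyclic group $C_N$ on the unit circle they give the Fejér kernel. For cyclic shifts of $\mathbb R^N$, a cross-correlation yields all the weights and one further Fourier transform yields all irreducible $K_\rho$. The cost is $O(N\log N)$.

**Theorem 2.6** *If $C_N$, $N\ge2$, acts on $\mathbb C$ by the $N$th roots of unity, then $\Delta(C_N,\mathbb C)=N$. The same value holds for cyclic shifts of $\mathbb R^N$, $N\ge3$.*

**Proof** Let $\mu$ be a pose kernel on $\mathbb C$ with factor $\Delta$. For $x=e^{is}$ and $y=e^{it}$ put
$$B(s,t)=\int\bar x\,g\,y\;d\mu_{x,y}(g).$$
This is a kernel with period $2\pi/N$ in each variable. It satisfies $B(s,s)=1$ and
$$2-2\operatorname{Re}B(s,t)=\mathcal E(x,y)\le\Delta(s-t)^2 .$$
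Its feature map is therefore Lipschitz, and $B$ is continuous. The average $\varphi(t)$ of $B(s,s+t)$ over $s$ is a continuous positive definite function with period $2\pi/N$. Hence
$$\varphi(t)=\sum_{m\in\mathbb Z}c_me^{iNmt},\qquad c_m\ge0,\qquad\sum_mc_m=1.$$
Dividing $2-2\operatorname{Re}\varphi(t)\le\Delta t^2$ by $t^2$ and applying Fatou's lemma gives $\sum c_mN^2m^2\le\Delta$. In particular the series can be differentiated termwise.

If $y=e^{it}x$ with $t$ small, every $g\ne1$ satisfies $|x-gy|\ge\sin(\pi/N)$. By Markov's inequality these poses have total probability $O(t^2)$, uniformly in $x$. Thus $\varphi(t)=e^{it}+O(t^2)$, and so $\sum c_mNm=1$. Since $m^2\ge m$ for integers,
$$\Delta\ge N^2\sum_mc_mm=N.$$
The shift representation contains this plane as its first Fourier mode, and pose kernels restrict to invariant subspaces. Theorem 2.5 gives the matching upper bounds. ∎

The argument is an elementary form of the isoholonomic principle that a prescribed geometric phase requires a long loop (Montgomery, 1990).

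## 3. Constructing Pose Kernels

For infinite groups the inverse square weights are not concentrated enough. We combine kernels of subgroups instead. Let $S$ denote the unit sphere of the orthogonal complement of $X^G$.

**Proposition 3.1 (Closure Properties)**

a) *If $X=X_1\oplus X_2$ is an invariant orthogonal decomposition and $H$ is the stabilizer of $x_0\in X_1$, then $\Delta(H,X_2)\le\Delta(G,X)$.*

b) *If $H$ is a closed normal subgroup of finite index, then $\Delta(G,X)\le[G:H]\,\Delta(H,X)$.*

c) *Let $H$ be a closed subgroup with $\Delta(H,X)<\infty$. Let $V\subset X$ be $H$-invariant, with $gV\cap V=\emptyset$ for $g\notin H$. Then $GV$ carries a pose kernel for $G$ with*
$$\mathcal E(gv,g'v')\le\Delta(H,X)\,d_H(v,v')^2\qquad(v,v'\in V).$$

d) *Let finitely many invariant sets $U_a\subset S$ carry pose kernels with errors $\mathcal E_a$. Let $\phi_a\ge0$ be invariant functions on $S$ that vanish outside $U_a$ and satisfy $\sum_a\phi_a^2=1$. If $\Delta\ge1$ and*
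$$\sum_a\phi_a(x)\phi_a(y)\mathcal E_a(x,y)+\sum_a(\phi_a(x)-\phi_a(y))^2\le\Delta\,d(x,y)^2\tag{5}$$
*for all $x,y\in S$, then $\Delta(G,X)\le\Delta$.*

**Proof** a) Let $\mu$ have factor $\Delta$. For $x,y\in X_2$ the measures $\mu^t_{x,y}=\mu_{tx_0+x,\,tx_0+y}$ satisfy
$$\int\big(t^2\|x_0-gx_0\|^2+\|x-gy\|^2\big)\,d\mu^t_{x,y}(g)\le\Delta\,d_H(x,y)^2 .$$
A cluster point of these families as $t\to\infty$ is supported on $H$, is $H$-equivariant and has factor $\Delta$. It satisfies Definition 2.1 b) because every irreducible representation of $H$ occurs in the restriction of a representation of $G$.

b) Let $\mu^0$ be a pose kernel for $H$ with finite factor $\Delta$. Averaging $g^{-1}\mu^0_{gx,gy}\,g$ over $G/H$ preserves this factor. We may thus assume $\mu^0_{gx,gy}=g\mu^0_{x,y}g^{-1}$ for all $g\in G$.

The real kernel $\int\langle x,hy\rangle\,d\mu^0_{x,y}(h)$ is invariant under $H$ in each argument, and under $G$ acting on both. It therefore has a feature map $\Phi$ that is equivariant for an orthogonal action of $G/H$. By Lemma 2.3 we have $\|\Phi(x)-\Phi(y)\|^2=\mathcal E^0(x,y)$.

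Apply Theorem 2.5 to $G/H$ in this feature space. Let $\sigma(x,y)$ be the mass that it gives to the identity for the pair $\Phi(x),\Phi(y)$. This is a scalar kernel by Theorem 2.4. With sums over coset representatives, define
$$\mu_{x,y}=\sum_g\sigma(x,gy)\,\mu^0_{x,gy}\,g .$$
This family is equivariant, and
$$K_\rho(x,y)=\frac1{[G:H]}\sum_{g',g}\rho_{g'}^\dagger\,\sigma(g'x,gy)K^0_\rho(g'x,gy)\,\rho_g$$
is a kernel. By (4) the error is at most $[G:H]\min_g\mathcal E^0(x,gy)\le[G:H]\,\Delta\,d(x,y)^2$.

c) Take an optimal pose kernel $\mu^0$ for $H$ and set $\mu_{gv,g'v'}=g\,\mu^0_{v,v'}\,g'^{-1}$. Two expressions $gv$ for the same point differ by an element of $H$, so this is well defined. Its Fourier coefficients $\rho_gK^0_\rho(v,v')\rho_{g'}^\dagger$ are kernels, and its error is $\mathcal E^0(v,v')$.

d) On $S$ put
$$\mu_{x,y}=\sum_a\phi_a(x)\phi_a(y)\,\mu^a_{x,y}+\Big(1-\sum_a\phi_a(x)\phi_a(y)\Big)\,dg .$$
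This is an equivariant family of probability measures, by the Cauchy–Schwarz inequality. For the trivial representation $K_\rho=1$. For a nontrivial irreducible representation the Haar term vanishes, and a sum of kernels remains. Since $\int\|x-gy\|^2dg=2$ on $S$, the error equals the left side of (5).

Write general patterns as $x=x_0+r\hat x$ and $y=y_0+r'\hat y$, with $x_0,y_0\in X^G$, $r,r'\ge0$ and $\hat x,\hat y\in S$. Use $\mu_{\hat x,\hat y}$ if $rr'>0$, and Haar measure otherwise. This extends each nontrivial irreducible $K_\rho$ by zero, so it is a pose kernel. The factor is preserved because
$$\|x-gy\|^2=\|x_0-y_0\|^2+(r-r')^2+rr'\|\hat x-g\hat y\|^2.\qquad\blacksquare$$

Let $\operatorname{dist}$ be the operator norm distance on $G$ in a fixed faithful representation. Choose $\ell$ with $\|gx-hx\|\le\ell\operatorname{dist}(g,h)\|x\|$ for all $x\in X$ and $g,h\in G$.

**Lemma 3.2** *Let $M$ be an orbit in an orthogonal representation of $G$, and let $H$ be the stabilizer of $p\in M$. Suppose that $\Delta(H,X)<\infty$, that $U\subset S$ is invariant, and that $r:U\to M$ is equivariant and $\lambda$-Lipschitz. Then $U$ carries a pose kernel with factor $(1+c_M\ell\lambda)^2\Delta(H,X)$, where $c_M$ depends only on $G$ and $M$.*

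**Proof** The set $V=r^{-1}(p)$ satisfies the assumptions of Proposition 3.1 c), and $GV=U$. The map $G/H\to M$ is a diffeomorphism of compact manifolds. Hence for every $g$ there is an $h\in H$ with $\operatorname{dist}(g,h)\le c_M\|p-gp\|$.

For $v,v'\in V$ choose $g$ with $\|v-gv'\|=d(v,v')$. Then $\|p-gp\|=\|r(v)-r(gv')\|\le\lambda d(v,v')$. The corresponding $h$ gives $d_H(v,v')\le(1+c_M\ell\lambda)\,d(v,v')$. ∎

**Theorem 3.3 (Compact Groups)** *For every orthogonal action of a compact Lie group on $\mathbb R^n$ we have $\Delta(G,X)<\infty$.*

Induction over stabilizers and radial extension were used for invariant embeddings by Blum-Smith et al. (2025) and Cahill et al. (2024). Proposition 3.1 makes this scheme available for poses.

**Proof** We use induction on the codimension of $X^G$. For a trivial action, Haar measure has factor one. Otherwise let $z\in S$. Its stabilizer has a larger fixed space, so $\Delta(G_z,X)<\infty$.

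By the tubular neighborhood theorem, the nearest point map onto $Gz$ is defined, equivariant and Lipschitz on $U_z=\{x\in S:d(x,z)<\varepsilon_z\}$ for small $\varepsilon_z$. By Lemma 3.2, $U_z$ carries a pose kernel with finite factor. Finitely many sets $U_{z_a}$ cover $S$. Put
$$\delta_a(x)=(\varepsilon_{z_a}-d(x,z_a))_+,\qquad\phi_a=\delta_a\Big/\Big(\sum_b\delta_b^2\Big)^{1/2}.$$
The denominator is bounded away from zero, so the $\phi_a$ are Lipschitz with respect to $d$. Hence (5) holds with a finite $\Delta$. ∎

For explicit bounds we need explicit weights.

**Lemma 3.4** *For every $\varepsilon>0$ there are finitely many $z_a\in S$ and invariant functions $\phi_a\ge0$ on $S$ with $\sum_a\phi_a^2=1$, such that $\phi_a(x)=0$ unless $d(x,z_a)<\varepsilon$, and*
$$\sum_a(\phi_a(x)-\phi_a(y))^2\le23\,n\,\varepsilon^{-2}d(x,y)^2 .$$

**Proof** Put $t=\varepsilon/(3\sqrt n)$. Let $b$ be proportional to $\prod_i\cos(\pi v_i/2t)$ on $(-t,t)^n$ and zero elsewhere, with $\|b\|_2=1$. Its partial derivatives are orthogonal in $L^2$ and have norm $\pi/2t$. So $\|b(\cdot+u)-b\|_2^2\le23n\varepsilon^{-2}\|u\|^2$.

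Let $\{z_a\}$ be an $\varepsilon/3$-net of $S$, partition $X$ into its Voronoi cells $\Omega_a$, and set
$$\phi_a(x)^2=\int_G\int_{\Omega_a}b(gx-z)^2\,dz\,dg .$$
If the integrand is nonzero, then $\|gx-z\|<\varepsilon/3$ and hence $\|z-z_a\|\le2\varepsilon/3$. This gives the support condition. The triangle inequality in $L^2(G\times\Omega_a)$ gives the stated bound with $\|x-y\|$, and invariance replaces this by $d(x,y)$. ∎

## 4. Normalization and Higher Moments

The classical alternative to group integration moves each pattern into a standard pose. A *random normalization* is a random map $c:X\to X$ with $c(x)\in Gx$ and $c(gx)=c(x)$. Deterministic normalizations are a special case.

For finite $G$, every random normalization defines a pose kernel. Given $c$, draw $\gamma$ and $\gamma'$ independently and uniformly subject to $\gamma c(x)=x$ and $\gamma'c(y)=y$. Let $\mu_{x,y}$ be the law of $\gamma\gamma'^{-1}$. Then $K_\rho(x,y)$ is the expectation of $\mathbb E[\rho_\gamma|c]\,\mathbb E[\rho_{\gamma'}|c]^\dagger$, which is a kernel. Moreover $\|x-\gamma\gamma'^{-1}y\|=\|c(x)-c(y)\|$.

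**Theorem 4.1** *For a finite subgroup $G\subset O(n)$ the following are equivalent.*

a) *$G$ is generated by reflections.*

b) *For some $p>2$ and $C<\infty$ there is a pose kernel with $\int\|x-gy\|^p\,d\mu_{x,y}(g)\le C\,d(x,y)^p$ for all $x,y$.*

c) *For some $p>1$ and $C<\infty$ there is a random normalization with $\mathbb E\|c(x)-c(y)\|^p\le C\,d(x,y)^p$ for all $x,y$.*

**Proof** For a reflection group, choosing the representative in a fixed closed chamber gives $\|c(x)-c(y)\|=d(x,y)$ (Mixon and Packer, 2023). So a) implies b) and c).

Suppose a) fails. The subgroup generated by the reflections in $G$ acts transitively on the chambers cut out by their mirrors. As this subgroup is proper, some $h\ne1$ in $G$ preserves a chamber. The points of this open chamber with nontrivial stabilizer lie in finitely many subspaces of codimension at least two. Hence there is a polygonal path from some $x$ to $hx$ along which all stabilizers are trivial. Divide it into $m$ pieces of equal length, with endpoints $x=x_0,\dots,x_m=hx$.

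Let $\mu$ be a pose kernel satisfying the moment bound for some $p$, and put $k(x,y)=\mu_{x,y}(\{1\})$. This is a diagonal entry of $K_\rho$ for the regular representation, so it is a kernel. We have $k(x_i,x_i)=1$ and $k(x_0,x_m)=0$. For large $m$, the distances $\|x_i-gx_{i+1}\|$ with $g\ne1$ are bounded below independently of $i$ and $m$. Markov's inequality gives
$$1-k(x_i,x_{i+1})=O(m^{-p}).$$
On the path, $\sqrt{2-2k}$ is a distance in feature space. The triangle inequality yields $\sqrt2=O(m^{1-p/2})$, so $p\le2$.

If $\mu$ comes from a normalization, each $x_i$ determines a unique $\gamma_i$ with $\gamma_ic(x_i)=x_i$. Then $1-k(x_i,x_j)$ is the probability that $\gamma_i\ne\gamma_j$. The union bound yields $1=O(m^{1-p})$, so $p\le1$. ∎

Thus, for every finite orthogonal group that is not a reflection group, the kernel (3) achieves what no mixture of normalizations can. The exponent two in Definition 2.1 is also the largest possible for these groups.

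## 5. Applications

### 5.1 Permutation Groups

For graphs and point clouds the order of the group is very large. The factor nevertheless stays polynomial.

**Theorem 5.1** *If $G$ is a group of permutations of the coordinates of $\mathbb R^n$, then $\Delta(G,X)\le600n^5$.*

**Proof** Assume $G$ is nontrivial, and apply Lemma 3.4 with $\varepsilon=1/(5n^{3/2})$. For $z=z_a$, let $H=H_a$ be generated by $\{g:\|gz-z\|\le4\varepsilon\}$.

Two indices in the same $H$-orbit are joined by fewer than $n$ generators. Their coordinates in $z$ therefore differ by at most $4n\varepsilon$. So $z$ is within $4n^{3/2}\varepsilon<1$ of its $H$-average. This average is nonzero and orthogonal to $X^G$, and hence $\dim X^H>\dim X^G$.

Let $B=\{x\in S:\|x-z\|<\varepsilon\}$. If $v,v'\in B$ and $\|v-gv'\|\le2\varepsilon$, then $g\in H$. Consequently $V=HB$ satisfies the assumptions of Proposition 3.1 c), and $d_H=d_G$ on $V$. Part d) now gives
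$$\Delta(G,X)\le\max_a\Delta(H_a,X)+575\,n^4 .$$
The recursion reaches the trivial group after at most $n-1$ steps. ∎

### 5.2 2D Rotations

Identify $SO(2)$ with the complex numbers of modulus one. A representation with band limit $L\ge1$ has the form $X=X_0\oplus\dots\oplus X_L$, where $g$ acts on $X_m$ as multiplication by $g^m$. The number of channels in each $X_m$ is arbitrary.

**Theorem 5.2** *For band limit $L$ we have $\Delta(SO(2),X)\le23L$. If $X_1$ and $X_L$ are nonzero, then $\Delta(SO(2),X)\ge L$.*

**Proof** For $L\ge2$ the lower bound follows from Proposition 3.1 a) and Theorem 2.6, since a nonzero vector of $X_L$ has stabilizer $C_L$. For $L=1$ it is trivial.

For the upper bound we first build a pose kernel on $U_m=\{x\in S:x_m\ne0\}$, for $1\le m\le L$. Let $z=z(x,y)$ be the Hermitian product of $x_m/\|x_m\|$ and $y_m/\|y_m\|$, linear in $x$. For $0<r<1$ the function
$$P_r=1+\sum_{j\ge1}r^j(z^j+\bar z^j)=\frac{1-r^2|z|^2}{|1-rz|^2}$$
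is a nonnegative kernel, invariant under $C_m$ in each argument. Multiply it by the kernel $k_\varepsilon$ of Theorem 2.4 for the group $C_m$. The product satisfies the assumptions of Lemma 2.2, as one sees by averaging over $C_m$ first.

Letting $r\to1$ and then $\varepsilon\to0$ gives the following pose kernel. Write $z=e^{-\tau+i\beta}$ with $|\beta|\le\pi$, and draw $w=e^{i(\beta+\tau Z)}$ with $Z$ standard Cauchy. If $z=0$, draw $w$ uniformly. Then choose $g$ among the $m$ roots of $g^m=w$ with inverse square weights.

To bound the error, we may assume $\|x-y\|=d(x,y)=d$. Let $g_0=e^{i\theta/m}$, where $\theta=\arg w\in(-\pi,\pi]$. By (4),
$$\mathcal E_m(x,y)\le m\,\mathbb E\|x-g_0y\|^2\le2md^2+2m\,\mathbb E\|y-g_0y\|^2.\tag{6}$$
The same bound holds with $x$ in place of $y$ in the last term.

Put $e_m=2-2\operatorname{Re}z$ and $\lambda=j/m$, for $1\le j\le L$. We claim that
$$\mathbb E|1-g_0^j|^2\le(3\lambda^2+7\lambda)e_m\le10\,jL\,e_m/m^2.\tag{7}$$
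We have $|1-g_0^j|^2\le\min(4,\lambda^2\theta^2)\le2\pi\lambda$, which settles the case $e_m>1$. If $e_m\le1$, then $\operatorname{Re}z\ge1/2$, and this implies $\tau\le e_m$ and $2\beta^2\le3e_m$. The density of $sZ$ at $t$ is at most $s/(\pi t^2)$, so $\mathbb E\min(4,s^2Z^2)\le8s/\pi$. Since $|\theta|\le|\beta|+\tau|Z|$, the left side of (7) is at most $2\lambda^2\beta^2+16\lambda\tau/\pi$. This proves the claim.

Let $A(x)=\sum_jj\|x_j\|^2$, which is at least one on $S$. From (6) and (7),
$$\mathcal E_m(x,y)\le2Ld^2+20L\sqrt{A(x)A(y)}\;e_m/m .$$
We glue with the weights $\phi_m(x)=\sqrt{m/A(x)}\,\|x_m\|$. Nonzero vectors satisfy
$$\|u\|\,\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|^2\le\|u-v\|^2.$$
Applied to $x_m$ and $y_m$, this bounds the first sum in (5) by $22Ld^2$. Applied to the vectors $(\sqrt m\|x_m\|)_m$ and $(\sqrt m\|y_m\|)_m$, it bounds the second sum by $A(x-y)\le Ld^2$. ∎

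### 5.3 3D Rotations

A representation of $SO(3)$ has band limit $L\ge1$ if it is a sum of spaces of spherical harmonics of degree at most $L$. Measuring $\operatorname{dist}$ in the defining representation, we can take $\ell=L$.

We use the Solovay–Kitaev theorem (Dawson and Nielsen, 2006) in the following form. There are constants $\eta_0,C_0>0$ such that, if $T\subset SO(3)$ is closed under inversion and $\eta_0$-dense, then for $0<\delta\le1/4$ every rotation is within $\delta$ of a product of at most $C_0\log^4(1/\delta)$ elements of $T$.

**Theorem 5.3** *For band limit $L$ and dimension $n$ we have $\Delta(SO(3),X)\le C(L^3+n)\log^8(4L)$, with an absolute constant $C$. For the space of functions on the sphere with band limit $L\ge3$ we have $\Delta(SO(3),X)\ge L$.*

**Proof** The function $v_3+\operatorname{Re}(v_1+iv_2)^L$ on the sphere has stabilizer $C_L$. The harmonics of degree two contain a plane that $C_L$ rotates as in Theorem 2.6. The lower bound follows from Proposition 3.1 a).

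Every proper closed subgroup of $SO(3)$ lies in a conjugate of $O(2)$, the octahedral group or the icosahedral group. Each of these groups $H$ has $\Delta(H,X)\le60L$, by Theorems 2.5 and 5.2 and Proposition 3.1 b). Fix three orbits $M_1,M_2,M_3$ with these stabilizers, in the harmonics of degrees 2, 4 and 6. Choose $\eta>0$ such that the nearest point map onto each $M_i$ is defined and Lipschitz on its $3\eta$-neighborhood. Call a set of rotations *confined* if there is a point $p$ in some $M_i$ that all its elements move by at most $\eta$.

There is an integer $k$ such that $T^k$ is $\eta_0$-dense for every closed set $T=T^{-1}$ that contains the identity and is not confined. Otherwise counterexamples $T_k$ have a subsequence converging in the Hausdorff metric. The limit cannot generate a dense subgroup, so it fixes a point of some $M_i$. But then the late terms of the subsequence are confined, a contradiction.

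Let $z\in S$ and $T=\{g:\|gz-z\|\le3\varepsilon\}$. If $T$ is not confined, the Solovay–Kitaev theorem with $\delta=1/(4L)$ gives
$$\|gz-z\|\le3\varepsilon kC_0\log^4(4L)+1/4\qquad\text{for all }g.$$
Take $\varepsilon=c/\log^4(4L)$ with a small absolute constant $c$. Then the right side is less than one, which contradicts $\int gz\,dg=0$. So $T$ is confined, say at $p\in M=M_i$.

For $x\in U=\{x\in S:d(x,z)<\varepsilon\}$ and $q\in M$ put
$$w_x(q)=\Big(2\eta-\min_g\big(\eta\|x-gz\|/\varepsilon+\|q-gp\|\big)\Big)_+ .$$
Then $w_{gx}(gq)=w_x(q)$, and $w_x(q)$ is $\eta/\varepsilon$-Lipschitz in $x$. Suppose $\|x-z\|<\varepsilon$. Then $w_x(q)\ge\eta-\|q-p\|$, so the integral of $w_x$ over $M$ is bounded below by an absolute constant. If $w_x(q)>0$, the minimizing $g$ belongs to $T$, and so $\|q-p\|<3\eta$.

It follows that the barycenter of $w_x$ lies within $3\eta$ of $M$, for every $x\in U$. Its nearest point $r(x)\in M$ defines an equivariant map with Lipschitz constant $O(1/\varepsilon)$. By Lemma 3.2, $U$ carries a pose kernel with factor $O(L^3/\varepsilon^2)$. Gluing these kernels with the weights of Lemma 3.4 adds $23n/\varepsilon^2$. ∎

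### 5.4 Invariant Features and Regression

**Corollary 5.4** *For finite $G$, the harmonic mean $\mathcal E(x,y)$ of the numbers $\|x-gy\|^2$ is a squared Hilbert space distance. Hence $X/G$ embeds in a Hilbert space with distortion at most $\sqrt{|G|}$, and $e^{-t\mathcal E}$, $t>0$, is an invariant kernel that separates all orbits.*

**Proof** Apply (1) to the identity map and the pose kernel (3), and use $d^2\le\mathcal E\le|G|d^2$. The function $e^{-t\mathcal E}$ is the Gaussian kernel of this embedding. ∎

Blum-Smith et al. (2025) obtained the distortion $\sqrt{|G|}$ for groups of order $2^a3^b$. Theorem 2.6 concerns poses, and does not show that this distortion is optimal for distances alone.

Pose kernels also reduce equivariant regression to invariant regression. Let $f$ be equivariant and $\lambda$-Lipschitz, and let $\mu$ have factor $\Delta$. By (1), the function $F=\Psi f$ is invariant and $\lambda\sqrt\Delta$-Lipschitz with respect to $d$. Take any estimate $\hat F(x)=\sum_iw_i(x)F(x_i)$ with invariant weights, for example ridge regression with an invariant scalar kernel. Then
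$$\hat f(x)=\Psi(x)^\dagger\hat F(x)=\sum_iw_i(x)K_\rho(x,x_i)f(x_i)$$
is equivariant. Since $\|\Psi(x)\|\le1$, it satisfies $\|\hat f(x)-f(x)\|\le\|\hat F(x)-F(x)\|$ at every pattern, including the symmetric ones.

## 6. Conclusion and Outlook

For every finite dimensional orthogonal action of a compact Lie group, matrix valued kernels can encode a pose that is optimal in mean square up to a constant factor. Among finite groups of a given order, the worst factor is exactly that order, and inverse square weights attain it.

Several quantitative questions remain open. Theorem 3.3 gives no explicit constant, and our bounds for permutation groups and for $SO(3)$ do not match. Theorems 5.1 and 5.3 establish existence without providing efficient evaluation. A closed formula for 3D rotations, comparable to (3), would be particularly useful.
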